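# Bandits with Replenishable Knapsacks: Optimal Rates in Both Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with replenishable knapsacks, a learner starts with $\rho T$ units of each of $m$ resources and has a void action that restores at least $\beta$ units of each. Bernasconi, Castiglioni, Celli and Fusco obtain no regret on stochastic inputs, and a fraction $\alpha=\nu/(1+\beta)$ of the best unconstrained reward on adversarial inputs, where $\nu=\rho+\beta$. With $K$ actions and unknown $\beta$, both guarantees lose an additive $\tilde O(m^4\sqrt{KT}/\nu^2)$. We give a primal-dual template whose adversarial loss is, up to a logarithmic factor, the regret of an unconstrained learner over only $\alpha T$ rounds. It works for arbitrary action sets and needs neither weak adaptivity nor knowledge of $\beta$. With $K$ actions, the loss is $\tilde O(\sqrt{\alpha KT})$ on adversarial inputs and $\tilde O(\sqrt{KT}/\nu)$ on stochastic inputs, and we prove matching lower bounds for all $\rho$ and $\beta$. Finally, we show that one algorithm can keep both optimal rates and also have $O(\log T)$ regret on every non-degenerate stochastic instance.

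## 1 Introduction

Consider a decision maker who collects rewards for $T$ rounds while managing $m$ resources. Each action may consume some resources and restore others, and no resource may be overdrawn. Every resource starts with $\rho T$ units, and a void action restores at least $\beta$ units of each. Write $\nu=\rho+\beta$ and $\alpha=\nu/(1+\beta)$, so that $\nu/2\le\alpha\le\nu$.

This model, *bandits with replenishable knapsacks* (BwRK), generalizes the bandits with knapsacks of Badanidiyuru et al. [3]. It is due to Kumar and Kleinberg [18], who proved logarithmic regret on non-degenerate stochastic instances, using an algorithm tuned with a separation parameter of the instance. Bernasconi et al. [5] extended the primal-dual approach of [4, 10, 17] to BwRK. Their template has sublinear regret on stochastic inputs and earns an $\alpha$ fraction of the best unconstrained reward on adversarial ones. With $K$ actions, the additive loss in both settings is $\tilde O(\sqrt{KT}/\nu)$ if $\beta$ is known. If $\beta$ is unknown, it is $\tilde O(m^4\sqrt{KT}/\nu^2)$, and the primal learner must be weakly adaptive.

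Later work carried weak adaptivity over to general long-term constraints [6]. The strongest bounds we know of for $K$ actions are those of [7], whose algorithm loses $\tilde O(\sqrt{KT})$ in both settings but may violate the constraints by $\tilde O(\sqrt{KT})$. Chiefari et al. [13] study replenishment when each input is revealed before acting. For known $\beta$ they lose $O(m\sqrt T/\nu)$ in both settings, against dynamic baselines.

These results leave two gaps. First, the adversarial target is at most $\alpha T$, yet none of the additive terms shrinks with $\alpha$. The guarantee of [5] for unknown $\beta$ is vacuous when $\nu\lesssim T^{-1/6}$, and even a loss of $\sqrt T$ is vacuous when $\nu\lesssim T^{-1/2}$. Second, none of these best-of-both-worlds guarantees includes the logarithmic regret of [18].

**Contributions.** We close both gaps, with hard budget constraints and unknown $\beta$.

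Our main result is a template for arbitrary action sets. Given a bandit learner with regret $\mathcal E(n)$ over $n$ rounds, it loses $\tilde O(\mathcal E(\alpha T))$ on adversarial inputs (Theorem 1) and $\tilde O(\mathcal E(T)/\nu)$ on stochastic inputs (Theorem 2). For $K$ actions, we add logarithmic regret on non-degenerate instances without affecting either rate (Theorem 3). We also prove that both rates are optimal up to logarithmic factors (Theorem 4). The table omits such factors in its middle two columns.

| $K$ actions | Adversarial loss | Stochastic regret | Non-degenerate instances |
|---|---|---|---|
| [18] | – | – | $O(\log T)$ |
| [5], known $\beta$ | $\sqrt{KT}/\nu$ | $\sqrt{KT}/\nu$ | $\tilde O(\sqrt T)$ |
| [5], unknown $\beta$ | $m^4\sqrt{KT}/\nu^2$ | $m^4\sqrt{KT}/\nu^2$ | $\tilde O(\sqrt T)$ |
| [7], violations allowed | $\sqrt{KT}$ | $\sqrt{KT}$ | $\tilde O(\sqrt T)$ |
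| **This paper** | $\sqrt{\alpha KT}$ (tight) | $\sqrt{KT}/\nu$ (tight) | $O(\log T)$ |

In particular, if the best action earns $\Omega(T)$, we attain the ratio $(1-o(1))\alpha$ as soon as $\nu T\gg K\log(mKT)$.

The difficulty lies in obtaining these guarantees together. The stochastic worst-case rate alone appears in [5] for known $\beta$. A learner who knows $\beta$ and cares only about adversarial inputs could consult a bandit algorithm in about an $\alpha$ fraction of the rounds, but would then have linear regret on stochastic inputs. Adversarial bounds that scale with the square root of the budget are also known in a single-resource model without a time limit [21].

We use several existing ideas. The Lagrangian analysis around the last round with an empty budget is from [5]. Learning a scale separately from a direction comes from comparator-adaptive learning [14, 16], and our scale update is a form of Prod [11]. See [19] for the underlying trade-off between comparators. For logarithmic regret, we identify the optimal basis as in [18, 20], steer budgets as in [15, 18], and test for adversarial behavior in the spirit of [2, 9].

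## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$-th unit vector. In theorems and proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

### 2.1 Basic set-up

Let $\mathcal X$ be a measurable set of actions. The input of round $t\in[T]$ consists of measurable functions $f_t:\mathcal X\to[0,1]$ and $\mathbf c_t:\mathcal X\to[-1,1]^m$. The learner plays $x_t$ and sees only $f_t(x_t)$ and $\mathbf c_t(x_t)$. A *mixture* $\xi$ is a distribution over $\mathcal X$, and we write $f(\xi)=\mathbb E_{x\sim\xi}f(x)$.

Budgets start at $\rho T$, with $\rho\in[0,1]$, and decrease by $\mathbf c_t(x_t)$ in round $t$. There is a known void action $\varnothing$ with $\mathbf c_t(\varnothing)\le\mathbf 0$ in every round. It must be played whenever some budget is below $1$. The parameter $\beta\in[0,1]$ below is unknown, and we assume $\nu>0$.

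### 2.2 Baseline adversarial setting

The inputs are fixed in advance, and $c_{t,i}(\varnothing)\le-\beta$ for all $t$ and $i$. The baseline is $\mathrm{OPT}=\sup_x\sum_tf_t(x)$. The *$\alpha$-regret* is $\alpha\,\mathrm{OPT}-\sum_tf_t(x_t)$.

The factor $\alpha$ cannot be raised. If $\varnothing$ earns nothing and costs $-\beta$, and every other action costs $1$, then at most $\alpha T$ rounds can yield a reward.

### 2.3 Baseline stochastic setting

The inputs are i.i.d. with means $(\bar f,\bar{\mathbf c})$, and $\bar c_i(\varnothing)\le-\beta$ for all $i$. As in [18], we keep the requirement $\mathbf c_t(\varnothing)\le\mathbf 0$. It is not stated in the stochastic assumption of [5], but without it even the void action can overdraw a budget. Let
$$\mathrm{OPT}^{\rm LP}=\sup\{\bar f(\xi):\ \bar{\mathbf c}(\xi)\le\rho\mathbf 1\}.$$
No algorithm earns more than $T\cdot\mathrm{OPT}^{\rm LP}$ in expectation [18]. The *regret* is $T\cdot\mathrm{OPT}^{\rm LP}-\sum_tf_t(x_t)$.

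### 2.4 Regret minimization

Fix $\delta\in(0,1/2]$ and $L\ge\ln(8mT^2/\delta)$. A *primal regret minimizer* $\mathcal R$ with horizon $n$ maps its past actions and observations to a mixture $\xi_k$. An adversary who knows the past chooses $u_k:\mathcal X\to[-1,1]$. Then $x_k\sim\xi_k$ is drawn, and $\mathcal R$ observes $u_k(x_k)$. We assume that, for each fixed mixture $\xi$, with probability at least $1-e^{-L}$,
$$\sum_{k\le n}\big(u_k(\xi)-u_k(x_k)\big)\le\mathcal E(n).$$
Padding with zero utilities gives the same bound for an interaction that is stopped early. We may sample from $\xi_k$ repeatedly without updating $\mathcal R$.

We take $\mathcal E$ to be non-decreasing on $(0,\infty)$, with $\mathcal E(n)/n$ non-increasing and $\mathcal E(n)\ge\sqrt{nL}$. We require no guarantee on sub-intervals or for utilities of unknown range.

## 3 Primal-dual template

In each round the template either follows $\mathcal R$ or *rests*, meaning that it plays $\varnothing$ without consulting $\mathcal R$. We assume $T\ge4L$. Otherwise the template always rests, and Theorems 1 and 2 hold trivially.

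**Estimating the replenishment.** A *block* is a non-empty set of consecutive terms in the sequence of rest rounds. Define
$$\hat\beta_t=\min\Big\{1,\ \min_{i,J}\frac{4L-\sum_{s\in J}c_{s,i}(\varnothing)}{|J|}\Big\},\qquad\hat\nu_t=\rho+\hat\beta_t,\qquad\hat\alpha_t=\frac{\hat\nu_t}{1+\hat\beta_t},$$
where $J$ ranges over blocks of rounds before $t$. All three sequences are non-increasing. Let $a_t$ be the power of two with $a_t\le\hat\alpha_t<2a_t$. Since $4L/T\le\hat\beta_t\le1$, we have
$$a_t\le\hat\nu_t<4a_t\qquad\text{and}\qquad a_tT\ge L.\tag{1}$$

**Stages.** Time is divided into stages, each labeled by two powers of two $a\le z\le1$. Throughout a stage, $a_t=a$. The level $z$ sets both the rate at which $\mathcal R$ is updated and the size of the multipliers. It doubles only when the stage has earned enough to pay for the worst possible loss at the next level.

> **Algorithm 1.** The first stage is $(a_1,a_1)$. At the start of a stage $(a,z)$, set
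> $$\Lambda=4z/a,\qquad\eta=\tfrac14\sqrt{L/(zT)}.$$
> Set the *ledger* to $\mathbf S=\mathbf 0$ and the *activity* to $p=z$. Give weight $1$ to each pair $(i,s)\in[m]\times\{0,\dots,T\}$. Start a new copy of $\mathcal R$ with horizon $\lfloor4zT\rfloor$, ignoring any updates beyond that horizon. In round $t$:
>
> 1. **Forced round.** If $\min_iS_{t,i}<1$, rest and go to step 5.
> 2. **Decision.** Let $\xi_t$ be the mixture of $\mathcal R$ and $\omega_t$ the normalized weights. Set $\boldsymbol\lambda_t=\Lambda\sum_{i,s}\omega_t(i,s)\,\mathbb 1[t\le s]\,\mathbf e_i$. Draw $U_t$ uniformly from $[0,1]$ and set $A_t=\mathbb 1[U_t\le p_t]$. If $A_t=1$, play an independent sample $x_t\sim\xi_t$. Otherwise rest.
> 3. **Primal update.** Let $u_t(x)=\frac1{2\Lambda}\big(f_t(x)-\langle\boldsymbol\lambda_t,\mathbf c_t(x)+\hat\beta_t\mathbf 1\rangle\big)$. If $U_t\le z$, give $x_t$ and $u_t(x_t)$ to $\mathcal R$. In all cases, set $w_t=A_t(u_t(x_t)-2\eta)$, and let $p_{t+1}$ be $p_t+z\eta w_t$ clipped to $[z,1]$.
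> 4. **Dual update.** Let $\mathbf g_t=\mathbf c_t(x_t)-\rho\mathbf 1$ if $A_t=1$, and $\mathbf g_t=-\hat\nu_t\mathbf 1$ otherwise. Multiply the weight of each $(i,s)$ by $\exp(\eta g_{t,i}\mathbb 1[t\le s])$.
> 5. **Stage update.** Set $\mathbf S_{t+1}=\mathbf S_t+\rho\mathbf 1-\mathbf c_t(x_t)$. If $a_{t+1}<a$, start stage $(a_{t+1},a_{t+1})$. Otherwise, if $z<1$ and the $n$ rounds of this stage have earned at least $2an+H(a,2z)$, start stage $(a,2z)$. Here $H(a,z)=250\frac za\mathcal E(zT)$.

Since $\|\boldsymbol\lambda_t\|_1\le\Lambda$ and $\Lambda\ge4$, we have $|u_t|\le1$. Ledgers never become negative, so the true budget is always at least the current ledger. The algorithm therefore respects the budget constraints surely.

**Lemma 1.**

(a) *In the adversarial setting, $\hat\alpha_t\ge\alpha$ for all $t$.*

(b) *In the stochastic setting, with probability at least $1-e^{-L}$, $a_t>\nu/8$ for all $t$.*

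(c) *For every resource $i$ and every block $J$ within a stage $(a,z)$, we have $\sum_{t\in J}(\hat\beta_t+c_{t,i}(\varnothing))\le15\sqrt{aTL}$.*

All proofs are in the appendix.

## 4 General guarantees of the template

For a given stage, let $\mathcal T$ be its set of rounds, $\mathcal T_\varnothing$ its forced rounds, and $\mathcal T_G=\mathcal T\setminus\mathcal T_\varnothing$. Both guarantees follow from one inequality, whose error term is proportional to the activity $p$ of the comparator.

**Lemma 2.** *Fix the input sequence, the history before a stage $(a,z)$, and a mixture $\xi$. With probability at least $1-4e^{-L}$, for all $p\in[z,1]$,*
$$\sum_{t\in\mathcal T}f_t(x_t)\ge\sum_{t\in\mathcal T_G}\Big[pf_t(\xi)+\big\langle\boldsymbol\lambda_t,(\rho+(1-p)\hat\beta_t)\mathbf 1-p\,\mathbf c_t(\xi)\big\rangle\Big]+4z|\mathcal T_\varnothing|-250\,\frac pa\,\mathcal E(zT).$$

### 4.1 Adversarial setting

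A forced round adds at most $\alpha$ to the $\alpha$-regret. Multipliers of constant size therefore suffice here, whereas [5] uses size $1/\nu$. At the lowest level $z=a$, a comparator with $p\approx a$ also suffices, so the error in Lemma 2 is $O(\mathcal E(aT))$. Higher levels add no loss, because they are paid for in advance.

**Theorem 1.** *In the adversarial setting, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t=1}^Tf_t(x_t)\ge\alpha\cdot\mathrm{OPT}-O\big(\log(4/\alpha)\,\mathcal E(\alpha T)\big).$$
*If $\mathcal E(n)=\sqrt{Dn}$, the loss is $O(\sqrt{\alpha DT})$.*

### 4.2 Stochastic setting

If $\mathrm{OPT}^{\rm LP}\le4z$, the multipliers are large enough for Lemma 2 to give a regret bound directly. Otherwise the stage earns a surplus quickly, so it ends before it can accumulate much regret.

**Theorem 2.** *In the stochastic setting, with probability at least $1-\delta$, Algorithm 1 satisfies*
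$$\sum_{t=1}^Tf_t(x_t)\ge T\cdot\mathrm{OPT}^{\rm LP}-O\Big(\frac{\log(4/\nu)}{\nu}\,\mathcal E(T)\Big).$$
*If $\mathcal E(n)=\sqrt{Dn}$, the loss is $O(\sqrt{DT}/\nu)$.*

**Remark.** The proofs give failure probability at most $6Te^{-L}$, and they use $T$ only as an upper bound on the number of rounds. Both theorems thus apply to a run of Algorithm 1 that starts partway through the horizon, with the baselines restricted to the remaining rounds.

## 5 Application to finitely many actions

Let $\mathcal X=[K]$, including $\varnothing$, and set $L=\ln(32mKT^2/\delta)$. Against adaptive rewards in $[0,1]$, Exp3.P [1] has regret at most $5.15\sqrt{nK\ln(K/\delta')}$ with probability $1-\delta'$ [8, Theorem 3.2]. We can therefore take $\mathcal E(n)=15\sqrt{nKL}$, and Algorithm 1 loses $O(\sqrt{\alpha KTL})$ and $O(\sqrt{KTL}/\nu)$ in the two settings. We now add logarithmic regret.

### 5.1 Non-degenerate instances

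For real data $\theta=(f,\mathbf c)$, consider the program $\max\{f(\xi):\mathbf c(\xi)\le\rho\mathbf 1\}$ over mixtures. We say that $\theta$ has *basis* $(X,I)$ if the optimum is unique, its support is $X$, its set of tight resources is $I$, and $|X|=|I|+1$.

In this case the optimum is a vertex. It is therefore the only real vector supported on $X$ that sums to $1$ and makes the resources in $I$ tight. If $v$ is the optimal value, duality gives $\boldsymbol\lambda\ge\mathbf 0$ supported on $I$ such that
$$f(x)+\langle\boldsymbol\lambda,\rho\mathbf 1-\mathbf c(x)\rangle\le v\quad\text{for all }x,\text{ with equality for }x\in X.\tag{2}$$

The *gap* $\Delta(\theta)$ is the largest $r\in[0,1]$ such that all $\theta'$ with $\|\theta'-\theta\|_\infty<r$ have a common basis. This is an entrywise version of the distance to degeneracy of Cheung and Cucker [12], and it is $1$-Lipschitz in $\theta$. By strict complementarity and continuity, it is positive whenever $\theta$ has a basis. A stochastic instance is *non-degenerate* if $\Delta:=\Delta(\bar f,\bar{\mathbf c})>0$.

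### 5.2 Implementing the template with logarithmic regret

Algorithm 2 first tries to identify the basis. It then plays the actions of that basis while steering the ledger and running tests. If either step fails, it runs Algorithm 1 with Exp3.P for the remaining rounds.

> **Algorithm 2, exploration.** Keep a ledger as in Algorithm 1, starting from $\mathbf 0$. A *sweep* samples each action once. Before each sample, *wait* by playing $\varnothing$ until all ledger entries are at least $1$.
>
> After sweep $n$, let $\hat\theta=(\hat f,\hat{\mathbf c})$ be the sample means and let $\epsilon=\sqrt{2L/n}$. If $\Delta(\hat\theta)>20\epsilon$, freeze $\hat\theta$ and $\epsilon$, wait until all ledger entries are at least $b=L/\epsilon$, and begin control.
>
> Switch to Algorithm 1 if exploration would exceed $\sqrt T$ rounds or $T^{1/4}/(16K)$ sweeps.

If control begins, then
$$\epsilon<1/20\qquad\text{and}\qquad T^{1/4}\ge32KL/\epsilon^2.\tag{3}$$
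Let $(X,I)$ and $\hat\xi$ be the basis and the optimum of $\hat\theta$. For $\sigma\in\{\pm1\}^m$, let $\xi^\sigma$ be the optimum after subtracting $4\epsilon\sigma_i$ from every $\hat c_i(x)$. Set
$$\ell=8\ln(2/\delta)/\epsilon,\qquad\phi(x)=\hat f(x)+2\epsilon\ \ (x\notin X),\qquad r_t(x)=\sqrt{L/(t\hat\xi(x))}\ \ (x\in X).$$

Playing an action outside $X$ is called an *audit*. Each such action has a score $W_t(x)$, which estimates how far its total reward lies below $\sqrt T+\phi(x)t$. Audits become rarer as this score grows.

> **Algorithm 2, control.** Restart the clock at $t=1$, with $\mathbf S_1=b\mathbf 1$ and $W_1(x)=\sqrt T$. In round $t$, set $\sigma_i=1$ if $S_{t,i}\ge b$ and $\sigma_i=-1$ otherwise. Draw $x_t\sim q_t$, where
> $$q_t(x)=\frac{\ell}{W_t(x)}+\frac{\ell}{\sqrt T+\epsilon t}\ \ (x\notin X),\qquad q_t(x)=(1-\pi_t)\,\xi^\sigma(x)\ \ (x\in X),$$
> and $\pi_t=\sum_{x\notin X}q_t(x)$. Let $y_t(x)=\mathbb 1[x_t=x]f_t(x)/q_t(x)$. Update the ledger, and set $W_{t+1}(x)=W_t(x)+\phi(x)-y_t(x)$ for $x\notin X$.
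>
> Let $N_t$ be the number of audits so far. For $x\in X$, let $n_t(x)$ be its number of plays during control and $(\tilde f_t(x),\tilde{\mathbf c}_t(x))$ their mean outcome. Switch to Algorithm 1 unless all three tests pass:
>
> - **(T1)** $S_{t+1,i}\ge1$ for all $i$, and $S_{t+1,i}\le2b$ for all $i\in I$.
> - **(T2)** $W_{t+1}(x)\ge T^{1/4}$ for all $x\notin X$, and $N_t\le\epsilon\sqrt T$.
> - **(T3)** If $t\ge\sqrt T$, then for every $x\in X$: $1\le n_t(x)\le2t\hat\xi(x)$; the mean outcome of $x$ is entrywise within $2\epsilon$ of $(\hat f(x),\hat{\mathbf c}(x))$; and $\frac1t\sum_{s\le t}y_s(x)\le\tilde f_t(x)+8r_t(x)$.

The tests do not involve $\alpha$. As long as they pass, the observed means define a program with basis $(X,I)$, and the algorithm earns nearly its value. On adversarial inputs, that program allows playing any action with probability $\alpha$ and $\varnothing$ otherwise.

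**Theorem 3.** *Algorithm 2 is given only $T,\rho,K,m,\delta$. It respects the budget constraints surely and has the following guarantees.*

(a) *In the adversarial setting, its $\alpha$-regret is $O(\sqrt{\alpha KTL})$, both with probability at least $1-\delta$ and in expectation.*

(b) *In the stochastic setting, its regret is $O(\sqrt{KTL}/\nu)$, both with probability at least $1-\delta$ and in expectation.*

(c) *There is an absolute constant $C$ such that, on every non-degenerate stochastic instance with $T\ge(CKL/(\nu\Delta^2))^4$, its expected regret is*
$$O\Big(\frac{K\ln(2/\delta)\ln(mKT)}{\nu\Delta^2}\Big).$$

With $\delta=1/2$, the algorithm has $O(\log T)$ regret on each fixed non-degenerate instance and attains both worst-case rates in expectation.

### 5.3 Lower bounds and discussion

**Theorem 4.** *Fix $K\ge3$, $T\ge1$ and $\rho,\beta\in[0,1]$ with $\nu>0$, and let $m=1$. Every algorithm that respects the budget constraint, even one that knows $\beta$ and the setting, has*

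(a) *expected $\alpha$-regret $\Omega(\min\{\alpha T,\sqrt{\alpha KT}\})$ on some adversarial instance, and*

(b) *expected regret $\Omega(\min\{T,\sqrt{KT}/\nu\})$ on some stochastic instance.*

The bounds $\alpha T$ and $T$ hold trivially for every algorithm. Hence Theorem 3(a) and (b) are optimal within a factor $O(\sqrt L)$ for all parameter values.

We do not claim that the dependence on $\Delta$ or the threshold on $T$ in Theorem 3(c) is optimal. Algorithm 1 runs in polynomial time given $\mathcal R$, but we make no claim about the cost of computing $\Delta(\hat\theta)$ in Algorithm 2. The question about negative rewards raised in [5] is not addressed here.

## A Proofs Omitted from Section 3

We first record the concentration bounds used in all the appendices. Write $\mathbb E_t$ for expectation given the history before round $t$. Let $Y_t$ be adapted, and suppose $\mu Y_t\le1$ for a constant $\mu>0$. The inequality $e^y\le1+y+y^2$ for $y\le1$ and Ville's inequality give, with probability at least $1-e^{-s}$,
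$$\sum_{t\le n}(Y_t-\mathbb E_tY_t)\le\mu\sum_{t\le n}\mathbb E_tY_t^2+s/\mu\qquad\text{for all }n.\tag{4}$$
In particular, if $\sum_t\mathbb E_tY_t^2\le V$ and $Y_t\le\sqrt{V/s}$, then with the same probability
$$\sum_{t\le n}(Y_t-\mathbb E_tY_t)\le2\sqrt{Vs}\qquad\text{for all }n.\tag{5}$$
We use $s=L$ unless stated otherwise, and set $Y_t=0$ outside the rounds under consideration.

Next, let $Y_1,\dots,Y_k\in[0,1]$ be i.i.d. with mean at least $\beta$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\Pr\Big[\sum_{j\le k}Y_j\le k\beta/2-s\Big]\le e^{-s}.\tag{6}$$

**Proof of Lemma 1.** (a) Every block $J$ restores at least $\beta|J|$ of each resource, so $\hat\beta_t\ge\beta$. The map $y\mapsto(\rho+y)/(1+y)$ is non-decreasing because $\rho\le1$.

(b) The decision to rest does not depend on the current input, so the costs of successive rest rounds are i.i.d. Apply (6) with $s=4L$ to the at most $mT^2$ pairs $(i,J)$. With probability at least $1-e^{-L}$, we get $\hat\beta_t\ge\beta/2$ for all $t$. Then $a_t>\hat\nu_t/4\ge\nu/8$ by (1).

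(c) The last round of $J$ contributes at most $1$. Split the other rounds into at most $T/k+1$ consecutive blocks of size at most $k=\lceil\sqrt{TL/a}\rceil$. Suppose such a block $J'$ starts at $t'$, and let $t''$ be the first round of $J$ after $J'$. Then $\hat\beta_t\le\hat\beta_{t'}$ on $J'$, and $\sum_{t\in J'}c_{t,i}(\varnothing)\le4L-|J'|\hat\beta_{t''}$. So $J'$ contributes at most $k(\hat\beta_{t'}-\hat\beta_{t''})+4L$.

These differences telescope to at most $3a$, by (1). Using $aT\ge L\ge1$, the total is at most
$$3ak+4L(T/k+1)+1\le15\sqrt{aTL}.\qquad\square$$

## B Proofs Omitted from Section 4

**Proof of Lemma 2.** Let $Q=\sqrt{zTL}$, so that $1\le Q\le\mathcal E(zT)$. By (1), $\eta\le1/4$. Also $L/\eta=4Q$ and $z\eta T=Q/4$. Unmarked sums range over $\mathcal T_G$.

**Part 1: the multipliers.** The first round of a stage is forced. Let $\tau$ be its last forced round, and choose $i$ with $S_{\tau,i}<1$. Apply Lemma 1(c) to the rest rounds of the stage before $\tau$, and use $\hat\nu_t\ge a$ in the forced ones. This gives
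$$1>S_{\tau,i}\ge-\sum_{t\in\mathcal T_G,\,t\le\tau}g_{t,i}+a(|\mathcal T_\varnothing|-1)-15Q.$$
So the pair $(i,\tau)$ has total gain at least $a|\mathcal T_\varnothing|-17Q$.

Exponential weights has regret at most $\ln(m(T+1))/\eta+\eta\sum\|\mathbf g_t\|_\infty^2$, since $\eta\|\mathbf g_t\|_\infty\le1$. Here $\|\mathbf g_t\|_\infty^2\le4A_t+\hat\nu_t^2\le4A_t+8a$. The regret is therefore at most $6Q+4\eta\sum A_t$, and
$$\sum\langle\boldsymbol\lambda_t,\mathbf g_t\rangle+4\Lambda\eta\sum A_t\ge4z|\mathcal T_\varnothing|-23\Lambda Q.\tag{7}$$

**Part 2: the activity.** Let $Y_t=z\eta w_t/p_t$, so that $|Y_t|\le2\eta\le1/2$. Let $\Psi(q)=p\ln(p/q)-p+q$. This function is convex, non-negative and zero at $q=p$, so clipping to $[z,1]$ cannot increase it. Hence
$$\Psi(p_{t+1})-\Psi(p_t)\le-p\ln(1+Y_t)+z\eta w_t.$$
Since $z\ge1/T$, we have $\Psi(z)\le pL$. Summing gives
$$z\eta\sum w_t\ge p\sum\ln(1+Y_t)-pL.$$

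We have $\mathbb E_tY_t=z\eta(u_t(\xi_t)-2\eta)$ and $\mathbb E_tY_t^2\le4z^2\eta^2/p_t\le4z\eta^2$. As $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
$$\mathbb E_t(1+Y_t)^{-1}\le\exp\big(-z\eta(u_t(\xi_t)-10\eta)\big).$$
By Ville's inequality, with probability at least $1-e^{-L}$,
$$\sum\ln(1+Y_t)\ge z\eta\sum(u_t(\xi_t)-10\eta)-L.$$
This event does not depend on $p$. On it,
$$\sum w_t\ge p\sum u_t(\xi_t)-10p\eta T-\frac{2pL}{z\eta}\ge p\sum u_t(\xi_t)-11\frac pzQ.\tag{8}$$

**Part 3: the primal learner.** By a Chernoff bound and $zT\ge L$, there are at most $4zT$ updates with probability at least $1-e^{-L}$. The function $u_t$ is determined before $x_t$ is drawn, so the guarantee of $\mathcal R$ applies to the update rounds. Let $Z_t=\mathbb 1[U_t\le z](u_t(\xi)-u_t(x_t))$. Except with a further probability $e^{-L}$,
$$\sum Z_t\le\mathcal E(4zT)\le4\mathcal E(zT).$$
Moreover, $\mathbb E_tZ_t=z(u_t(\xi)-u_t(\xi_t))$, $\mathbb E_tZ_t^2\le4z$ and $|Z_t|\le2$. Apply (5) to $-Z_t$ with $V=4zT$. Except with a further probability $e^{-L}$,
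$$\sum\big(u_t(\xi)-u_t(\xi_t)\big)\le8\,\mathcal E(zT)/z.\tag{9}$$

**Concluding.** For $t\in\mathcal T_G$, the definitions give
$$A_tf_t(x_t)=2\Lambda w_t+4\Lambda\eta A_t+\langle\boldsymbol\lambda_t,\mathbf g_t\rangle+\hat\nu_t\|\boldsymbol\lambda_t\|_1.$$
Sum this identity and use (7)–(9), $p\ge z$ and $f_t\ge0$. The reward of the stage is at least
$$\sum\big[2\Lambda p\,u_t(\xi)+\hat\nu_t\|\boldsymbol\lambda_t\|_1\big]+4z|\mathcal T_\varnothing|-61\Lambda\frac pz\mathcal E(zT).$$
The bracket equals the one in the lemma, and $61\Lambda/z=244/a$. $\square$

**Proof of Theorem 1.** Fix $x^*$ with $\sum_tf_t(x^*)\ge\mathrm{OPT}-1$. For a stage, let $R$ be its reward and $F=\sum_{t\in\mathcal T}f_t(x^*)$. We apply Lemma 2 once per stage, with total failure probability at most $4Te^{-L}$. By Lemma 1(a), every stage has $\alpha<2a$.

**Part 1: stages with $z=a$.** Take $\xi=x^*$ and $p=\max\{a,\alpha\}$. Then $p\le\hat\alpha_t$ throughout the stage, so
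$$\rho+(1-p)\hat\beta_t-p\,c_{t,i}(x^*)\ge(1+\hat\beta_t)(\hat\alpha_t-p)\ge0.$$
Since $4z\ge p$, Lemma 2 gives $R\ge pF-250\frac pa\mathcal E(aT)$. As $R\ge0$ and $\alpha\le p$,
$$R\ge\frac\alpha pR\ge\alpha F-250\frac\alpha a\mathcal E(aT).\tag{10}$$

**Part 2: stages with $z\ge2a$.** Take $p=z$. Let $\xi$ play $x^*$ with probability $\alpha/z$ and $\varnothing$ otherwise. Then $pf_t(\xi)\ge\alpha f_t(x^*)$. Since $\hat\beta_t\ge\beta$,
$$\rho+(1-z)\hat\beta_t-z\,c_{t,i}(\xi)\ge\rho+(1-\alpha)\beta-\alpha=0.$$
Lemma 2 gives $R\ge\alpha F-H(a,z)$.

**Concluding.** Group the stages by their value of $a$. Each value gives one contiguous group, because $a_t$ is non-increasing. A group with a single stage satisfies (10).

In a larger group, every stage $(a,z)$ except the last ends with
$$R\ge2a|\mathcal T|+H(a,2z)\ge\alpha F+H(a,2z).$$
By Part 2, the surplus of the penultimate stage covers the loss of the last one. Such a group therefore loses nothing.

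The $\alpha$-regret is thus at most
$$\alpha+250\sum_{a=2^{-j}\in(\alpha/2,\,1]}\frac\alpha a\,\mathcal E(aT).$$
There are at most $\log_2(4/\alpha)$ terms, each at most $2\mathcal E(\alpha T)$. If $\mathcal E(n)=\sqrt{Dn}$, the terms form a geometric series with sum $O(\sqrt{\alpha DT})$. $\square$

**Proof of Theorem 2.** Fix a feasible mixture $\xi^*$ with $v:=\bar f(\xi^*)\ge\mathrm{OPT}^{\rm LP}-1/T$, and consider a stage $(a,z)$ with reward $R$.

The bracket in Lemma 2 is at least $pY_t$, where $Y_t=f_t(\xi^*)+\langle\boldsymbol\lambda_t,\rho\mathbf 1-\mathbf c_t(\xi^*)\rangle$. For $t\in\mathcal T_G$ we have $\mathbb E_tY_t\ge v$ and $|Y_t|\le3\Lambda$. By (5), with probability at least $1-e^{-L}$,
$$\sum_{t\in\mathcal T_G}Y_t\ge v|\mathcal T_G|-6\Lambda\sqrt{TL}\ge v|\mathcal T_G|-24\,\mathcal E(zT)/a.$$
Hence, with probability at least $1-5Te^{-L}$, every stage satisfies
$$R\ge\min\{pv,4z\}\,|\mathcal T|-300\frac pa\mathcal E(zT)\qquad\text{for all }p\in[z,1].\tag{11}$$

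If $v\le4z$, take $p=1$. Then $v|\mathcal T|-R\le300\,\mathcal E(zT)/a$.

If $v>4z$, then $z<1$, and we take $p=4z/v\in[z,1]$. The level did not double before the last round of the stage, so $R\le2a|\mathcal T|+H(a,2z)+1$. Combining this with (11) and $a\le z$ gives
$$2z|\mathcal T|\le1000\frac za\mathcal E(zT)+1+1200\frac z{va}\mathcal E(zT).$$
Multiplying by $v/(2z)$ shows that $v|\mathcal T|=O(\mathcal E(zT)/a)$.

In both cases the stage has regret $O(\mathcal E(zT)/a)$. Each label $(a,z)$ occurs at most once, and $z\ge a>\nu/8$ on the event of Lemma 1(b). Summing over powers of two, the regret is at most
$$1+O\Big(\frac1\nu\sum_{z=2^{-j}\in(\nu/8,\,1]}\mathcal E(zT)\Big).$$
This gives both stated bounds. $\square$

## C Proofs Omitted from Section 5

Algorithm 2 plays a non-void action only when all entries of its current ledger are at least $1$. Resetting a ledger only discards resources. Hence the budget constraints hold surely.

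In Lemmas 3–6 we condition on an exploration that leads to control. Let $M$ be the number of control rounds and $R$ their total reward.

**Lemma 3.** *Each $\xi^\sigma$ is supported on $X$ and satisfies $\hat c_i(\xi^\sigma)\le\rho+4\epsilon\sigma_i$, with equality for $i\in I$. During control, $\pi_t\le\epsilon/2$, so $q_t$ is a distribution, and $W_{t+1}(x)>0$ for $x\notin X$. For $x\in X$,*
$$\hat\xi(x)/4\le q_t(x)\le3\hat\xi(x)/2,\qquad\text{and}\qquad r_t(x)\le\epsilon/32\ \text{ if }t\ge\sqrt T.$$

*Proof.* Subtracting $s\sigma_i$ from all costs of each resource $i$ preserves the basis when $|s|\le8\epsilon$. Taking $s=4\epsilon$ gives the first claim. The optimum solves a fixed non-singular system with right-hand sides $\rho+s\sigma_i$, so it is affine in $s$. Non-negativity at $s=\pm8\epsilon$ then gives $\hat\xi/2\le\xi^\sigma\le3\hat\xi/2$.

By (T2) and (3), $\pi_t\le2K\ell T^{-1/4}\le\epsilon/2$, and the bounds on $q_t$ follow. For $x\notin X$ we have $y_t(x)\le W_t(x)/\ell$, so scores stay positive.

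Finally, we claim that $\hat\xi(x)\ge\epsilon$ on $X$. Otherwise $|X|\ge2$, and we can move the mass of $x$ to another element of $X$, obtaining $\xi'$. Add $\hat c_i(\hat\xi)-\hat c_i(\xi')$ to all costs of each resource $i$. This changes entries by at most $2\epsilon$, so the basis is preserved. Now $\xi'$ makes $I$ tight and is therefore the new optimum, although $\xi'(x)=0$. This contradiction proves the claim. For $t\ge\sqrt T$, (3) then gives $r_t(x)^2\le L/(\epsilon\sqrt T)\le\epsilon^2/1024$. $\square$

**Lemma 4.** *In the adversarial setting, fix $x^*$ and let $F_t=\sum_{s\le t}f_s(x^*)$, using the control clock. Then $\alpha F_M-R\le O(\sqrt{\alpha TL})$, both with probability at least $1-\delta/2$ and in expectation.*

*Proof.* Let $\tau$ be the last round after which all tests passed, or $0$ if there is none. Then $M\le\tau+1$.

**Part 1: a deterministic inequality.** Suppose $\tau\ge\sqrt T$, and let $h\in[0,3\epsilon]$. Form data $(f^h,\mathbf c^h)$ as follows: use the mean outcomes at time $\tau$ on $X$, use $\hat\theta$ outside $X$, and add $h$ to the reward of $x^*$. By (T3), these data are within $5\epsilon$ of $\hat\theta$, so they have basis $(X,I)$. Let $v$ and $\boldsymbol\lambda$ be as in (2).

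The mixture $\xi^{-\mathbf 1}$ has slack at least $2\epsilon$ on every resource under $\mathbf c^h$. Averaging (2) over it gives $\|\boldsymbol\lambda\|_1\le v/(2\epsilon)$. By (T1), for each $i\in I$, the non-audit rounds up to $\tau$ add at most $b+N_\tau$ to the ledger in total. Summing the equalities in (2) over those rounds gives
$$\sum_{x\in X}n_\tau(x)f^h(x)\ge v\Big(\tau-N_\tau-\frac{b+N_\tau}{2\epsilon}\Big)\ge v(\tau-\sqrt T),$$
where the last step uses (T2) and (3).

Each entry of $\mathbf c^h$ is an average of actual costs, so $\mathbf c^h(\varnothing)\le-\beta\mathbf 1$ and $\mathbf c^h(x^*)\le\mathbf 1$. Playing $x^*$ with probability $\alpha$ and $\varnothing$ otherwise is therefore feasible, and $v\ge\alpha f^h(x^*)$. Since $f^h\le2$,
$$R+h\,n_\tau(x^*)\ge\alpha\tau f^h(x^*)-2\alpha\sqrt T,\tag{12}$$
where the term $h\,n_\tau(x^*)$ is absent if $x^*\notin X$.

**Part 2: the case $x^*\in X$.** If $\tau<\sqrt T$, then $\alpha F_M\le\alpha(\sqrt T+1)$. Otherwise, for each $t\ge\sqrt T$, apply (5) to $-y_s(x^*)$ for $s\le t$, with $V=4t/\hat\xi(x^*)$. With probability at least $1-Te^{-L}$,
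$$F_\tau\le\sum_{s\le\tau}y_s(x^*)+4\tau r_\tau(x^*).$$
By (T3), $h:=\max\{0,F_\tau/\tau-\tilde f_\tau(x^*)\}$ is at most $12r_\tau(x^*)\le\epsilon$. Apply (12) once with this $h$ and once with $h=0$:
$$\alpha F_\tau-R\le h\min\{n_\tau(x^*),\alpha\tau\}+2\alpha\sqrt T.$$
The minimum is at most the geometric mean, which is at most $\tau\sqrt{2\alpha\hat\xi(x^*)}$ by (T3). The right side is thus at most $12\sqrt{2\alpha\tau L}+2\alpha\sqrt T$. The failure event has probability at most $\delta/(2T)$, so it adds at most $\alpha$ in expectation.

**Part 3: the case $x^*\notin X$.** We drop the argument $x^*$. Taking $h=3\epsilon$ in (12) gives
$$R\ge\alpha(\phi+\epsilon)\tau-2\alpha\sqrt T,\tag{13}$$
which also holds trivially if $\tau<\sqrt T$. Positivity of the score means that $\sum_{s\le t}y_s<\phi t+\sqrt T$ for all $t\le M$. Optional stopping gives $\mathbb E[F_M-\phi M]\le\sqrt T$. Together with (13), this proves the bound in expectation.

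For the probability bound, let $t^*$ be the first $t$ with $F_t>(\phi+\epsilon)t+2\sqrt T$. If there is none, (13) suffices. The inputs are fixed, so $t^*$ is determined when control begins. Put $d=\sqrt T+\epsilon t^*$.

If $\tau\ge t^*$, then $F_{t^*}-\sum_{s\le t^*}y_s>d$. For $s\le t^*$ we have $q_s\ge\ell/d$, so
$$\sum_{s\le t^*}\mathbb E_sy_s^2\le t^*d/\ell\le d^2/(\epsilon\ell).$$
Apply (5) to the variables $-y_s$, with $V=d^2/(\epsilon\ell)$ and confidence parameter $\epsilon\ell/4$. This gives $\Pr[\tau\ge t^*]\le e^{-\epsilon\ell/4}=\delta^2/4$. If $\tau<t^*$, then (13) gives $\alpha F_M-R\le4\alpha\sqrt T+\alpha$. $\square$

In the stochastic setting, call the exploration *accurate* if $\|\hat\theta-(\bar f,\bar{\mathbf c})\|_\infty\le\epsilon$ after every sweep. By Hoeffding's inequality, this fails with probability at most $4mKTe^{-L}$. After an accurate exploration, $(X,I)$ is also the basis of $(\bar f,\bar{\mathbf c})$.

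**Lemma 5.** *After an accurate exploration, there are martingale differences $Z_t$ with $|Z_t|\le6/\nu$ such that*
$$M\cdot\mathrm{OPT}^{\rm LP}-R\le\sum_{t\le M}Z_t+\frac{3N_M+b+2}{\nu}.$$

*Proof.* Take $v=\mathrm{OPT}^{\rm LP}$ and $\boldsymbol\lambda$ from (2) for the true means. Applying (2) to $\varnothing$ gives $\|\boldsymbol\lambda\|_1\le1/\nu$. Let
$$D_t=v-f_t(x_t)-\langle\boldsymbol\lambda,\rho\mathbf 1-\mathbf c_t(x_t)\rangle,\qquad Z_t=\mathbb 1[x_t\in X]D_t.$$
The equalities in (2) give $\mathbb E_tZ_t=0$, and $\nu\le2$ gives $-6/\nu\le D_t\le3/\nu$. Finally,
$$Mv-R=\sum_{t\le M}D_t+\langle\boldsymbol\lambda,\mathbf S_{M+1}-b\mathbf 1\rangle,$$
where $\boldsymbol\lambda$ is supported on $I$ and $S_{M+1,i}\le2b+2$ for $i\in I$. $\square$

**Lemma 6.** *After an accurate exploration, with probability $1-O(K/T)$, no test ever fails and*
$$N_M\le144K\ln(2/\delta)\ln T/\epsilon^2+L.$$

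*Proof.* We treat the three tests in turn, stopping all processes when control ends.

**Test (T1).** By Lemma 3 and accuracy, $|\bar c_i(q_t)-\hat c_i(\xi^\sigma)|\le2\pi_t+\epsilon\le2\epsilon$. So the increment of ledger $i$ has conditional mean at least $2\epsilon$ when $\sigma_i=-1$. It has conditional mean at most $-2\epsilon$ when $\sigma_i=1$ and $i\in I$.

The increments lie in an interval of length $2$. By Hoeffding's lemma, $\exp(4\epsilon\sigma_iS_{t,i})$ is a supermartingale during a run of rounds of either kind. A failure of (T1) requires a move of at least $b-2$ against the drift within one such run. By Ville's inequality and a union bound over resources, signs and starting times, this has probability at most
$$2mTe^{-4\epsilon(b-2)}\le2mTe^{-L}.$$

**Test (T2).** Fix $x\notin X$ and drop it from the notation. Accuracy gives $\bar f\le\phi-\epsilon$. Put $k=q_tW_t$, so that $k\ge\ell\ge11/\epsilon$. We have
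$$\frac{W_{t+1}}{W_t}\ge\Big(1+\frac\phi{W_t}\Big)\Big(1-\frac{\mathbb 1[x_t=x]f_t}k\Big),\qquad\Big(1-\frac{f_t}k\Big)^{-4}\le1+\frac{4f_t}k+\frac{32}{k^2}.$$
Since $4\bar f+32/k\le4\phi-\epsilon$, it follows that
$$\mathbb E_t\Big(\frac{W_{t+1}}{W_t}\Big)^{-4}\le\frac{1+(4\phi-\epsilon)/W_t}{(1+\phi/W_t)^4}\le\frac1{1+\epsilon/W_t}.$$
The last step uses $(1+\epsilon u)(1+(4\phi-\epsilon)u)\le(1+2\phi u)^2\le(1+\phi u)^4$ for $u\ge0$.

Thus $W_t^{-4}\prod_{s<t}(1+\epsilon/W_s)$ is a supermartingale starting at $T^{-2}$. With probability at least $1-1/T$, it never exceeds $1/T$. In that case $W_t\ge T^{1/4}$ for all $t\le M+1$. Since $W_t\le2T$, we also get
$$\sum_{t\le M}\epsilon/W_t\le2\ln(16T^3)\le8\ln T.$$
In addition, $\sum_{t\le T}\epsilon/(\sqrt T+\epsilon t)\le\ln T$.

So with probability at least $1-K/T$, all scores pass and $\sum_t\pi_t\le9K\ell\ln T/\epsilon$. By (4) with $\mu=1$, we have $N_M\le2\sum_t\pi_t+L$ except with probability $e^{-L}$. This is the stated bound on $N_M$. By (3), it is at most $145KL^2/\epsilon^2\le\epsilon\sqrt T$.

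**Test (T3).** By Hoeffding's inequality, except with probability $4mKTe^{-L}$, the mean of the first $n$ control outcomes of each action is entrywise within $\sqrt{2L/n}$ of its expectation, for every $n$.

Fix $x\in X$ and $t\ge\sqrt T$, and drop $x$ from the notation. Apply (5) in both directions to the indicators of playing $x$, with $V=3t\hat\xi/2$. Apply it also to $y_s$, with $V=4t/\hat\xi$. Lemma 3 verifies the hypotheses. Except with probability $3e^{-L}$, if control reaches round $t$, then
$$t\hat\xi/8\le n_t\le2t\hat\xi\qquad\text{and}\qquad\frac1t\sum_{s\le t}y_s\le\bar f+4r_t.$$
The mean outcome is then within $\sqrt{2L/n_t}\le4r_t\le\epsilon$ of its expectation. Together with accuracy, these inequalities imply (T3).

The total failure probability is at most $K/T+O(mKT)e^{-L}=O(K/T)$. $\square$

**Proof of Theorem 3.** (a) Let $x^*$ be a best action over the whole horizon, and compare with it on each of the three segments. Exploration loses at most $\alpha\sqrt T$. Lemma 4 covers control. Theorem 1 and the remark in Section 4 cover the remaining rounds. The failure probability of the last segment is at most $6Te^{-L}\le\delta/(2T)$, so both forms of the bound follow.

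(b) Exploration loses at most $\sqrt T$. In Lemma 5, $N_M\le\epsilon\sqrt T+1$ by (T2), and $b\le\sqrt T$ by (3). By (5), control then loses $O(\sqrt{TL}/\nu)$. Theorem 2 covers the remaining rounds. The total failure probability is at most $(4mKT+1+6T)e^{-L}\le\delta/T$, which also gives the bound in expectation.

(c) Suppose the exploration is accurate. Then $\Delta(\hat\theta)\ge\Delta-\epsilon$, so the stopping condition holds once $21\epsilon<\Delta$. The number of sweeps is therefore at most $\bar n=900L/\Delta^2$, and $\epsilon^2\ge\Delta^2/450$.

Next we bound the waiting time. By (6), except with probability $mTe^{-L}$, for every $k$ the first $k$ waiting rounds add at least $k\nu/2-L$ to each ledger entry. The samples remove at most $K\bar n$. Waiting occurs only when some entry is below $1$ or below $b$, and $b=O(L/\Delta)$. Hence exploration lasts $O(KL/(\nu\Delta^2))$ rounds. For $C$ large enough, neither limit on exploration is reached, and control begins.

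By Lemmas 5 and 6 and optional stopping, the expected regret of control is
$$O\Big(\frac1\nu\Big(\frac{K\ln(2/\delta)\ln T}{\Delta^2}+\frac L\Delta+K\Big)\Big).$$
The event that the exploration bounds fail or that Algorithm 1 is started has probability $O(K/T)$, so it contributes $O(K)$. Adding these terms and using $L=O(\ln(2/\delta)\ln(mKT))$ proves the claim. $\square$

**Proof of Theorem 4.** We use the change-of-measure argument of [1]. Let $k=K-1\ge2$. The void action earns $0$ and costs $-\beta$. Under a reference law $P_0$, the other $k$ actions have identically distributed outcomes. The law $P_j$ changes only action $j$, so that the divergence from $P_0$ to $P_j$ is at most $8\varepsilon^2$ per play of $j$.

Let $N_j$ count the plays of $j$. Suppose that at most $n$ non-void plays are possible, and set $\varepsilon=\frac18\min\{1,\sqrt{k/n}\}$. The chain rule and the inequalities of Pinsker and Jensen give
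$$\frac1k\sum_j\mathbb E_jN_j\le\frac nk+2n\varepsilon\sqrt{\frac nk}\le\frac{3n}4.$$
In each construction below, fix $j$ with $\mathbb E_jN_j\le3n/4$. The divergence condition follows from $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

(a) Let every non-void action cost $1$, so that we can take $n=\alpha T$. Rewards are Bernoulli with mean $1/2$, raised to $1/2+\varepsilon$ for action $j$ under $P_j$. The algorithm earns at most $n/2+3\varepsilon n/4$ in expectation, while $\alpha\,\mathbb E_j\mathrm{OPT}\ge n/2+\varepsilon n$. Some realization of the inputs therefore has expected $\alpha$-regret at least $\varepsilon n/4=\frac1{32}\min\{n,\sqrt{kn}\}$.

(b) If $\rho>1/2$, then $\alpha$ and $\nu$ both exceed $1/2$. The instance in (a) has $T\cdot\mathrm{OPT}^{\rm LP}\ge n/2+\varepsilon n$, which proves the claim in this case.

If $\rho\le1/2$, take $n=T$. Every non-void action earns $1$ and has a cost in $\{-1,1\}$ with mean $\rho+\varepsilon$, lowered to $\rho$ for action $j$ under $P_j$. Then $\mathrm{OPT}^{\rm LP}=1$, and the regret equals the number $N_\varnothing$ of void plays. Taking expectations in the budget constraint gives
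$$\varepsilon\,\mathbb E_j[T-N_j-N_\varnothing]\le\nu\,\mathbb E_jN_\varnothing.$$
Since $\nu\le2$, we conclude that
$$\mathbb E_jN_\varnothing\ge\frac{\varepsilon}{\varepsilon+\nu}\cdot\frac T4=\Omega\big(\min\{T,\sqrt{KT}/\nu\}\big).\qquad\square$$
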